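# Fuzzy axiom schemes, auxiliary propositions and belief functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilities and necessity measures are each axiomatized by a few schemes in Rational Pavelka's Logic. The known logics of belief functions use either infinitely many schemes or a modality inside the events. We ask whether auxiliary fuzzy propositions, indexed by tuples of Boolean formulas up to classical equivalence, can replace the modality. For lower probabilities one binary family of such propositions gives a finite axiomatization. For belief functions no finite axiomatization of this kind exists if the connectives are all continuous, or all definable in one o-minimal structure. In the continuous case, schemes in $d$ letters that admit all belief functions admit all $2^d$-monotone capacities, and some of these are at uniform distance almost $1/2$ from every belief function. This part uses the recent homogeneous dual Ramsey theorem. In the o-minimal case such schemes admit a negative mass on a frame with $2^d+1$ points.

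## 1 Introduction

In [Hájek, Godo and Esteva, 1995], cited below as HGE, each Boolean formula $\varphi$ is given a fuzzy propositional variable $f_\varphi$. A short list of schemes forces the truth values of these variables to form a probability, and another list does the same for necessity measures. Belief functions are left for future work, with the suggestion that modalities could help to avoid unwieldy axioms. Our aim is to find out whether anything else could do that job.

### What is known about belief functions and lower probabilities

The modal suggestion works. Reading belief in $\varphi$ as the probability of $\Box\varphi$ gives the complete logics of [Godo, Hájek and Esteva, 2003] and [Dubois, Godo and Prade, 2023]. The other known method postulates the inclusion-exclusion inequalities of [Shafer, 1976], one scheme for each order; see [Halpern, 2003] and [Bílková et al., 2022]. No finite number of these inequalities implies the rest [Chateauneuf and Jaffray, 1989].

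The logics of lower and upper probabilities in [Halpern and Pucella, 2002] and [Marchioni, 2008] also use infinite families of schemes. At first sight, then, the two uncertainty models are in the same position.

### Can further fuzzy propositions replace the modality?

A fuzzy theory need not speak only about the variables $f_\varphi$. It may also contain variables $g_\varphi$, $h_{\varphi,\psi}$ and so on, with no prescribed meaning, whose purpose is to constrain $f$. These can carry dominating probabilities, orderings of worlds or arbitrary colourings of events, while the events themselves remain Boolean.

This freedom is enough to axiomatize lower probabilities finitely (Theorem 2.4). Hence a counterexample that concerns $f$ alone does not settle the question for belief functions. We know of no earlier result that does. Writing $d$ for the number of formula letters in the schemes, we prove the following.

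- With continuous connectives, a theory that admits all belief functions admits all $2^d$-monotone capacities (Theorem 3.2). Order $2^d-2$ can be enforced without auxiliaries, so auxiliaries gain at most two orders.
- Such a theory admits capacities at distance arbitrarily close to $1/2$ from all belief functions (Corollary 3.4). Distance at most $1/2$ is already guaranteed by the inequality of order two.
- With o-minimal connectives, which include the discontinuous product implication, a theory that admits all belief functions admits a negative mass on $2^d+1$ points (Corollary 4.3). This number of points is optimal.

### Where the methods come from

The continuous case rests on the solution [HDR, 2026] of a problem of [Kechris, Sokić and Todorčević, 2013]. We use it much as symmetric operations are used to round linear programs in [Kun et al., 2012]. The distance estimate combines local distributions on graphs of large girth, as in [Charikar, Makarychev and Makarychev, 2009], with a sampling and counting argument like that of [Badanidiyuru et al., 2012].

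The o-minimal case does not depend on [HDR, 2026]. It uses the Hales–Jewett theorem and adapts a letter-replacement argument of [Polymath, 2012] and [Austin, 2011, Lemma 6.1], with definable independence in place of stochastic independence.

Section 2 defines the theories and treats lower probabilities. Section 3 deals with continuous connectives and Section 4 with o-minimal ones. Section 5 lists what remains open.

## 2 Schematic theories

We write $RPL$ for Rational Pavelka's Logic and $RPL^+$ for its extension by the product. In both, the provability degree $|\Phi|_T$ is the infimum of the values of $\Phi$ in the models of $T$ (HGE, 2.2 and 4.2). By [McNaughton, 1951], if $\ell$ is an affine form with integer coefficients, then $\max(0,\min(1,1+\ell))$ is the truth function of a formula. Thus rational linear inequalities can be used as axioms.

**2.1 Syntax.** Fix finitely many symbols $h$, each with a finite arity. One of them is a unary symbol $f$, and the others are *auxiliary*. *Atoms* have the form $h_{\varphi_1,\dots,\varphi_r}$, where the $\varphi_i$ are Boolean formulas. Formulas are built from atoms by connectives. Besides those of $RPL$, we allow any functions $[0,1]^n\to[0,1]$ as connectives.

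A *scheme of width* $d\ge1$ is a formula whose indices are built from at most $d$ letters. Its instances are obtained by substituting Boolean formulas for the letters. A *schematic theory of width* $d$ consists of:

(i) all instances of finitely many schemes of width $d$, each scheme being asserted in a fixed degree;

(ii) the axioms $(h_{\bar\varphi}\leftrightarrow h_{\bar\psi},1)$, whenever each $\varphi_i$ is classically equivalent to $\psi_i$.

A model gives each axiom at least its degree. Clause (ii) says that the indices are just Boolean events. From now on "theory" means schematic theory.

A theory is *continuous* if its connectives are continuous. It is *tame* if they are all definable in one o-minimal expansion of the real field. Theories over $RPL$ and $RPL^+$ are both continuous and tame. Any theory with semialgebraic connectives is tame, for instance one over the logic Ł$\Pi\frac12$ of [Esteva, Godo and Montagna, 2001].

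**2.2 Frames.** A *frame* is a finite nonempty set $X$. A *valuation* $M$ on $X$ assigns a number $M(h,\bar Y)\in[0,1]$ to each symbol $h$ and each tuple $\bar Y$ of subsets of the right length. It is a *model* of $T$ if the schemes hold in their degrees whenever their letters are interpreted as subsets of $X$. We say that $T$ *admits* the set function $\nu$ if $\nu=M(f,\cdot)$ for some model $M$.

The *image* of $M$ under $g:X\to X'$ is defined by
$$g_*M(h,\bar Z)=M(h,g^{-1}\bar Z),$$
and images of set functions are defined in the same way. Images of models are models. Write $[k]=\{1,\dots,k\}$. Since $d$ subsets cut a frame into at most $2^d$ cells, we have the following locality property.

**(L)** A valuation is a model of a theory of width $d$ if and only if all its images on $[2^d]$ are models.

Frames and formulas are related as follows. If $|X|\le2^n$, choose satisfiable, mutually exclusive and jointly exhaustive formulas $\chi_x$ $(x\in X)$ in $n$ variables. Choose a Boolean evaluation $\omega_x$ satisfying each $\chi_x$. The map $Y\mapsto\chi_Y=\bigvee_{x\in Y}\chi_x$ turns any model on formulas into a model on $X$. Every model on $X$ arises in this way: interpret $\varphi$ as $\{x:\omega_x\models\varphi\}$. So a theory that axiomatizes belief functions on formulas admits exactly the belief functions on each frame.

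**2.3 Belief functions.** The *masses* $m_\nu$ of a set function $\nu$ on $X$ are defined by $\nu(Y)=\sum_{S\subseteq Y}m_\nu(S)$. For disjoint $I,Q\subseteq X$ put
$$\Delta_\nu(I,Q)=\sum_{G\subseteq I}(-1)^{|G|}\nu\big(X\setminus(Q\cup G)\big)=\sum_{I\subseteq S\subseteq X\setminus Q}m_\nu(S).$$

Suppose that $\nu(\emptyset)=0$ and $\nu(X)=1$. Then $\nu$ is a *belief function* if all its masses are nonnegative, and the sets of positive mass are its *focal sets*. The *vacuous* belief function has $X$ as its only focal set. We call $\nu$ a *$k$-monotone capacity* if $\Delta_\nu(I,Q)\ge0$ whenever $1\le|I|\le k$. This amounts to monotonicity together with Shafer's inequalities up to order $k$ [Chateauneuf and Jaffray, 1989].

Let $SH_d$ be the $RPL$ theory of width $d$, without auxiliaries, saying that every image on $[2^d]$ is a belief function. It admits all belief functions, and on frames with at most $2^d$ points it admits nothing else. Everything it admits is $(2^d-2)$-monotone, because $\Delta_\nu(I,Q)$ can be computed in an image with $|I|+2$ points.

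The next theorem shows that auxiliaries do add power. A *lower probability* is the pointwise infimum of a nonempty set of probabilities. Let $FL$ have one binary auxiliary $p$ and the following schemes, all in degree 1:

(FL1) $p_{\chi,true}$

(FL2) $p_{\chi,\varphi\to\psi}\to(p_{\chi,\varphi}\to p_{\chi,\psi})$

(FL3) $p_{\chi,\neg\varphi}\leftrightarrow\neg p_{\chi,\varphi}$

(FL4) $p_{\chi,\varphi\vee\psi}\leftrightarrow[(p_{\chi,\varphi}\to p_{\chi,\varphi\wedge\psi})\to p_{\chi,\psi}]$

(FL5) $f_\varphi\to p_{\chi,\varphi}$

(FL6) $p_{\varphi,\varphi}\to f_\varphi$

**2.4 Theorem.** $FL$ admits exactly the lower probabilities. No theory without auxiliaries does so.

*Proof.*

(1) By Theorem 3.4 of HGE, (FL1)–(FL4) say that each $p_{\chi,\cdot}$ is a probability. The other two schemes say that it dominates $f$ and agrees with $f$ at $\chi$. Thus $f$ is a lower probability. Conversely, the probabilities dominating a lower probability form a compact set, so for each event one of them attains the infimum.

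(2) Let a theory without auxiliaries have width $d$ and admit all lower probabilities. Put $k=2^d$ and $X=X_0\cup\{*\}$, where $|X_0|=k+1$. Let $U$ be $0$ on $\emptyset$, $1-1/k$ on the nonempty proper subsets of $X_0$, and $1$ on all other sets. Put $\nu(Y)=1-U(X\setminus Y)$.

A probability $P\le U$ with $P(X_0)=1$ would give at least $1/k$ to each of $k+1$ points. Hence $\nu$ is not a lower probability.

On a subalgebra with at most $k$ cells, however, the value of $U$ at each nonempty $Y$ is attained by a probability below $U$:

- if $*\in Y$, use the point mass at $*$;
- if $Y\subsetneq X_0$, put $1-1/k$ on a point of $Y$ and $1/k$ on $*$;
- if $Y=X_0$, give equal weights to the cells inside $X_0$.

So all images of $\nu$ on $[k]$ are lower probabilities. By (L), the theory admits $\nu$. □

## 3 Continuous connectives

Part (2) above used the fact that, without auxiliaries, a set function is admitted as soon as its small images are. With auxiliaries, the models witnessing different images need not agree. For belief functions, Ramsey theory lets us make them agree.

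**3.1 Two Ramsey theorems.** Let $u$ be a map defined on a finite nonempty chain. Its *pattern* $\operatorname{pat}(u)$ is the list of its distinct values in order of first appearance.

A *weighted chain* is a finite chain with positive rational weights of sum 1. The *type* of a map on a weighted chain is its pattern together with the total weight on which each value is taken.

**(GR)** For all $n,k,c$ there are finite sets $R_1,\dots,R_n$ with the following property. For every $c$-colouring of the maps $\bigsqcup_iR_i\to[k]$ there are surjections $\tau_i:R_i\to[k]$ such that the colour of $\bigsqcup_iu_i\tau_i$ depends only on the patterns of the maps $u_i:[k]\to[k]$.

For $n=1$ this is the theorem of [Graham and Rothschild, 1971], applied once for each pattern. The general case is its usual product version.

**(HDR)** For every weighted chain $D$, finite set $\Pi$ and number $c$ there is a weighted chain $C$ with the following property. For every $c$-colouring of $\Pi^C$ there is a weight-preserving map $\rho:C\to D$ such that the colour of $z\rho$ depends only on the type of $z\in\Pi^D$.

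For a single type, this is the Ramsey property of naturally ordered finite Boolean algebras with a strictly positive rational probability, expressed in terms of atoms. That property follows from [HDR, 2026, Theorem 2], and is stated in this form in [UE, 2026]. The maps $\rho$ it provides preserve types, so it can be applied successively to the finitely many types occurring on $D$.

**3.2 Theorem.** A continuous theory of width $d$ that admits every belief function admits every $2^d$-monotone capacity.

*Proof.* Put $k=2^d$ and let $\nu$ be $k$-monotone on $X$. The models on any frame form a compact set, and the $k$-monotone capacities on $X$ form a rational polytope. We may therefore assume that $\nu$ is rational.

Order $X$ linearly. Let $\Pi$ be the set of nonempty lists of distinct elements of $[k]$. Each map $\gamma:[k]\to[k]$ acts on $\Pi$ by $\gamma\cdot\operatorname{pat}(u)=\operatorname{pat}(\gamma u)$.

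(1) *Local distributions.* For $g:X\to[k]$ and $\pi\in\Pi$, put
$$q_g(\pi)=\sum_{S\ne\emptyset,\ \operatorname{pat}(g|_S)=\pi}m_\nu(S).$$
We claim that $q_g(\pi)\ge0$. Write $\pi=(c_1,\dots,c_j)$, and classify the sets $S$ by the points $x_i=\min(S\cap g^{-1}(c_i))$, which satisfy $x_1<\dots<x_j$. Fix these points and put $I=\{x_1,\dots,x_j\}$. Let $Q$ consist of the points whose $g$-value is not listed in $\pi$, together with the points of each $g^{-1}(c_i)$ that precede $x_i$. The sets in this class are exactly those with $I\subseteq S\subseteq X\setminus Q$. Their total mass is $\Delta_\nu(I,Q)\ge0$, which proves the claim.

Thus $q_g$ is a rational probability distribution on $\Pi$. By its definition, $q_{\gamma g}$ is the image of $q_g$ under the action of $\gamma$.

(2) *Realizing them on one chain.* Fix a rational $\eta\in(0,1)$ and a common denominator $L$ of all the $q_g(\pi)$. Let $D$ consist of the nonempty subsets of $X$, in any order and sharing the weight $\eta$ equally, followed by $L$ points of weight $(1-\eta)/L$.

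Define $z_g\in\Pi^D$ as follows. On the initial part put $z_g(S)=\operatorname{pat}(g|_S)$. On the last $L$ points let it take each value $\pi$ exactly $Lq_g(\pi)$ times.

The maps $\gamma\cdot z_g$ and $z_{\gamma g}$ agree on the initial part, and all their values already appear there. By (1), they take each value equally often on the remaining points. Hence they have the same type.

(3) *Local models.* Partition the cube of valuations on $[k]$ into finitely many pieces, say $c$, of diameter at most $\eta$ in the maximum norm. Take $C$ from (HDR), and then take sets $R_i$ $(i\in C)$ from (GR).

On $\Omega=\bigsqcup_iR_i$ consider the belief function whose focal sets are the $R_i$, the mass of $R_i$ being the weight of $i$. Let $M$ be a model witnessing that it is admitted. Colour each $v:\Omega\to[k]$ by the piece containing $v_*M$. Then (GR) gives maps $\tau_i$ and an induced colouring of $\Pi^C$. Applied to this colouring, (HDR) gives $\rho:C\to D$.

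For each $g:X\to[k]$ choose maps $u_i:[k]\to[k]$ with $\operatorname{pat}(u_i)=z_g(\rho(i))$, and put
$$v_g=\bigsqcup_iu_i\tau_i,\qquad N_g=(v_g)_*M.$$
Each $N_g$ is a model. By (2), the maps $\gamma v_g$ and $v_{\gamma g}$ have the same colour, so
$$\|\gamma_*N_g-N_{\gamma g}\|_\infty\le\eta.\tag{a}$$

The set $v_g(R_i)$ consists of the entries of $z_g(\rho(i))$. It follows that the range of $v_g$ lies in $g(X)$. It also follows that $N_g(f,Z)$ is the weight of those points of $D$ at which all entries of $z_g$ belong to $Z$. The last $L$ points contribute $(1-\eta)\nu(g^{-1}Z)$ to this weight, and the initial part contributes between $0$ and $\eta$. Therefore
$$|N_g(f,Z)-\nu(g^{-1}Z)|\le\eta.\tag{b}$$

(4) *Gluing.* If a tuple $\bar Y$ cuts $X$ into at most $k$ cells, choose $g_{\bar Y}:X\to[k]$ whose nonempty fibres are these cells, and put
$$N(h,\bar Y)=N_{g_{\bar Y}}\big(h,g_{\bar Y}(\bar Y)\big).$$
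For the other tuples put $N(h,\bar Y)=0$.

Take any $g:X\to[k]$ and any tuple $\bar Z$ of subsets of $[k]$, and let $\bar Y=g^{-1}\bar Z$. Then $g_{\bar Y}=\gamma g$ for some $\gamma$. The tuples $\bar Z$ and $\gamma^{-1}(g_{\bar Y}(\bar Y))$ agree on $g(X)$, which contains the range of $v_g$. Consequently
$$N_g(h,\bar Z)=\gamma_*N_g\big(h,g_{\bar Y}(\bar Y)\big),$$
and by (a) this is within $\eta$ of $N(h,\bar Y)$. We have shown that $\|g_*N-N_g\|_\infty\le\eta$ for every $g$.

Let $\eta$ tend to 0 and take a limit point of the valuations $N$. Each of its images on $[k]$ is a limit of models, and hence a model. By (L) the limit point is a model, and by (b) its $f$-part is $\nu$. □

It is still conceivable that $k$-monotone capacities approach belief functions as $k$ grows. The next theorem shows that they do not do so uniformly in the frame. Distance always means $\max_Y|\nu(Y)-\nu'(Y)|$.

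**3.3 Theorem.** For every $k$ and every $\varepsilon\in(0,1/10)$ there is a $k$-monotone capacity, on some frame, at distance greater than $1/2-5\varepsilon$ from every belief function on that frame.

*Proof.* Choose, in this order, an integer $l\ge2$, a real $s\in(0,1)$, and integers $r\ge\max(k,l)$ and $\lambda\ge1$ such that
$$(1-\varepsilon)^l\le\varepsilon,\qquad s^{2l}\ge1-\varepsilon,$$
$$2^ks^{r-k}\le\varepsilon(1-s)^k,\qquad 2^kr^2(1-\varepsilon)^\lambda\le\varepsilon s^r(1-s)^k.$$
The deletion method of [Erdős and Hajnal, 1966] gives a constant $\beta>0$ with the following property. For all large $n$ there is an $l$-uniform hypergraph $\mathcal H$ on an $n$-element set $X_0$, with at least $n^{1+\beta}$ edges and no cycle of length at most $r^2\lambda$. Paths and cycles are in the sense of Berge. We construct a capacity on $X=X_0\cup\{*\}$ for each $\mathcal A\subseteq\mathcal H$.

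(1) *Construction.* For $Q\subseteq X_0$ with $|Q|\le r$, let $\mathcal A_Q$ be the set of edges on $\mathcal A$-paths of length at most $\lambda$ between points of $Q$. Two points are joined by at most one such path. So $\mathcal A_Q$ has at most $r^2\lambda$ edges, and is therefore a forest.

Retain each edge of $\mathcal A_Q$ independently with probability $1-\varepsilon$. Then select each resulting component of $X_0$, isolated points included, independently with probability $\varepsilon$. Let $S_Q$ be the union of the selected components, and put $u(Q)=\Pr(S_Q\cap Q=\emptyset)$. For $|Q|>r$ put $u(Q)=0$.

If $Q'\subseteq Q$ and $|Q|\le r$, then $\mathcal A_{Q'}\subseteq\mathcal A_Q$, and we may use the same retention choices for both. The two partitions induced on $Q'$ agree unless two points of $Q'$ are joined in the forest $\mathcal A_Q$ by a fully retained path longer than $\lambda$. Hence
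$$|u(Q')-\Pr(S_Q\cap Q'=\emptyset)|\le r^2(1-\varepsilon)^\lambda.\tag{c}$$

Let $\nu=\nu_{\mathcal A}$ vanish on the sets that omit $*$, and for $Q\subseteq X_0$ put
$$\nu(X\setminus Q)=(1-\varepsilon)s^{2|Q|}u(Q)+\varepsilon s^{|Q|}.$$

(2) *The function $\nu$ is $k$-monotone.* It is normalized. If $*\in Q$, then $\Delta_\nu(I,Q)=0$, and deleting $*$ from $I$ does not change $\Delta_\nu(I,Q)$. So it suffices to treat disjoint $I,Q\subseteq X_0$ with $0\le|I|\le k$. The second summand of $\nu$ contributes
$$\varepsilon s^{|Q|}(1-s)^{|I|}\ \ge\ \varepsilon s^{|Q|}(1-s)^k.$$

If $|Q|>r-k$, the first summand contributes at least $-2^ks^{2|Q|}$. The total is then nonnegative by the choice of $r$.

Suppose that $|Q|\le r-k$. Enlarge $S_{Q\cup I}$ by adding each point independently with probability $1-s^2$. By (c), for each $Q'\subseteq Q\cup I$ the number $s^{2|Q'|}u(Q')$ is within $r^2(1-\varepsilon)^\lambda$ of the probability that the enlarged set misses $Q'$. The alternating sum of these probabilities is the probability of containing $I$ and missing $Q$. So the first summand contributes at least $-2^kr^2(1-\varepsilon)^\lambda$, and the total is nonnegative by the choice of $\lambda$.

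(3) *Counting.* If $H\in\mathcal A$, then $u(H)\ge(1-\varepsilon)^2$, and so $\nu_{\mathcal A}(X\setminus H)\ge1-4\varepsilon$. If $H\in\mathcal H\setminus\mathcal A$, the absence of short cycles gives $\mathcal A_H=\emptyset$. Then $u(H)=(1-\varepsilon)^l$, and so $\nu_{\mathcal A}(X\setminus H)\le2\varepsilon$.

Put $j=\lceil\varepsilon^{-2}\ln(2|\mathcal H|)\rceil$, which is $O(\log n)$. Given a belief function, sample $j$ focal sets independently according to its masses. By Hoeffding's inequality, some sample has an empirical belief function that differs from the given one by less than $\varepsilon$ at every $X\setminus H$ with $H\in\mathcal H$.

If the given belief function is within $1/2-5\varepsilon$ of $\nu_{\mathcal A}$, this sample determines $\mathcal A$: the edges of $\mathcal A$ are those whose complements have empirical belief above $1/2$. There are at most $2^{(n+1)j}$ samples, and at least $2^{n^{1+\beta}}$ families $\mathcal A$. For large $n$, therefore, some $\nu_{\mathcal A}$ has no belief function that close. □

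Theorems 3.2 and 3.3 together give the following.

**3.4 Corollary.** If a continuous theory admits every belief function, then for each $\delta<1/2$ it admits a capacity at distance greater than $\delta$ from all belief functions on the same frame.

**3.5 Remarks.** The constant $1/2$ is optimal. A 2-monotone capacity is dominated by a probability $P$ [Shapley, 1971], so it lies within $1/2$ of the average of $P$ and the vacuous belief function. Thus a single scheme of width 2, together with monotonicity and normalization, achieves the best worst-case distance possible for continuous theories admitting all belief functions.

Some condition on the connectives is needed. Code the elements of the Lebesgue measure algebra bijectively by numbers in $[0,1]$. With unrestricted connectives one can say that $h_{true}$ and $h_{false}$ code the top and the bottom, that $h_{\varphi\wedge\psi}$ codes the meet of the elements coded by $h_\varphi$ and $h_\psi$, and that $f_\varphi$ is the measure of the element coded by $h_\varphi$. This theory admits exactly the belief functions. In effect it stores the whole event $\Box\varphi$ in one truth value.

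## 4 Extension to discontinuous connectives

The product implication, which HGE consider for conditional probability, is not continuous, so the limit argument of Section 3 does not apply to it. We now give a different argument for tame theories. It perturbs one model in several ways that agree exactly where they overlap.

We use two standard facts on o-minimal structures [Pillay and Steinhorn, 1986; van den Dries, 1998]. First, definable closure, written $\operatorname{dcl}$, is a pregeometry, so independent sets and bases behave as in linear algebra. Second, an independent tuple lies in the interior of every parameter-free definable set that contains it.

### (a) Compatible perturbations

Let $A$ be a finite alphabet with at least two letters, and let $W=\bigcup_{n\ge1}A^n$. For nonempty $J\subseteq A$, write $w\sim_Jw'$ if the two words have the same length and, wherever they differ, both letters belong to $J$. A function on words is *$J$-insensitive* if it respects $\sim_J$. Let $x_b(w)$ be the relative frequency of the letter $b$ in $w$. The function $x_b$ is $(A\setminus\{b\})$-insensitive.

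**4.1 Lemma.** Let $\mathcal R$ be an o-minimal expansion of the real field in a countable language. Let $\mathcal F_0$ be a finite set of functions $W\to\mathbb R$ containing all the $x_b$. Then there are an ultrapower $K=\mathcal R^W/\mathcal U$, an elementary extension $K^*$ of $K$, an element $t>0$ of $K^*$, and partial elementary maps $\theta_a:K\to K^*$ $(a\in A)$, defined on the classes of all members of $\mathcal F_0$, such that:

(i) $\theta_a(F)=\theta_b(F)$ whenever $F\in\mathcal F_0$ is $\{a,b\}$-insensitive;

(ii) $\theta_a(x_b)=(1+t)x_b$ for $b\ne a$, and $\theta_a(x_a)=(1+t)x_a-t$.

*Proof.*

(1) *The ultrapower.* A *subspace* of dimension $r\ge1$ is the set of all substitution instances of a word in the letters of $A$ and $r$ variables, each of which occurs. Call $V\subseteq W$ *large* if each nonempty $V\cap A^n$ is a subspace and these subspaces have unbounded dimensions. By the multidimensional form of the theorem of [Hales and Jewett, 1963], every 2-colouring of a large set is constant on a large subset.

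For a large $V$ and $a\in J\subseteq A$, define $\sigma_{V,J,a}:W\to W$ as follows. On each subspace of $V$, it changes to $a$ every value of a variable that lies in $J$. Outside $V$ it is the identity. It maps $V$ into $V$.

There are a countable family $\mathcal F\supseteq\mathcal F_0$ and large sets $V_0\supseteq V_1\supseteq\cdots$ such that:

- every first-order formula, applied to members of $\mathcal F$, has constant truth value on some $V_i$;
- if $F\in\mathcal F$, then $F\circ\sigma_{V_i,J,a}\in\mathcal F$ for all $i$ and all $a\in J\subseteq A$.

To construct them, at each stage shrink the current large set to decide one formula, and close the current family under the maps $\sigma$ available so far. Each stage creates only countably many new formulas to decide, so all of them can be scheduled.

Let $\mathcal U$ be an ultrafilter containing every $V_i$. By Łoś's theorem, a formula holds in $K$ of members of $\mathcal F$ exactly when it holds throughout some $V_i$.

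(2) *Bases.* Let $E_J\subseteq K$ consist of the classes of those members of $\mathcal F$ that are $J$-insensitive on some $V_i$. Put $E_J^+=\bigcup_{J'\supsetneq J}E_{J'}$, and choose a basis $B_J$ of $E_J$ over $E_J^+$. Downward induction on $J$ gives
$$E_J\subseteq\operatorname{dcl}\Big(\bigcup_{J'\supseteq J}B_{J'}\Big).\tag{d}$$

We have $x_b\notin\operatorname{dcl}(E_A)$. Otherwise $x_b$ would agree on some $V_i$ with a function of $A$-insensitive functions, and would be constant on a subspace. This is impossible, since changing the value of a variable to $b$ increases $x_b$. So we may choose the bases with $x_b\in B_{A\setminus\{b\}}$.

(3) *For each $a$, the sets $B_J$ with $a\in J$ are disjoint, and their union $B^a$ is independent.* List these $J$ in order of nonincreasing size. It suffices to show that each $B_J$ is independent over the union of the earlier bases. Suppose instead that
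$$u=G(\bar v,y_1,\dots,y_r),$$
where $G$ is definable without parameters, $u\in B_J$, the entries of $\bar v$ lie in $B_J\setminus\{u\}$, and $y_j\in E_{J_j}$ with $a\in J_j\not\subseteq J$.

Choose representatives in $\mathcal F$, and a set $V_i$ on which this identity and all the relevant insensitivities hold. Put $\sigma=\sigma_{V_i,J,a}$. For $w\in V_i$ we have $\sigma w\in V_i$ and $\sigma w\sim_Jw$. Hence
$$u(w)=G\big(\bar v(w),y_1(\sigma w),\dots,y_r(\sigma w)\big).$$

Now let $w,w'\in V_i$ with $w\sim_{J\cup J_j}w'$. These words differ only at variable positions, where $\sigma$ sends the letters of $J\cup J_j$ into $J_j$. So $\sigma w\sim_{J_j}\sigma w'$. It follows that $y_j\circ\sigma\in E_{J\cup J_j}\subseteq E_J^+$. The last display therefore contradicts the independence of $B_J$ over $E_J^+$.

(4) *The perturbations.* Take an elementary extension $K^*$ with an element $t>0$ below all positive elements of $K$. On $B^a$, let $\theta_a$ multiply each $x_b$ with $b\ne a$ by $1+t$, and let it fix the other elements.

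Every parameter-free definable set containing a tuple of distinct elements of $B^a$ contains a box around that tuple with endpoints in $K$. The perturbed tuple stays in this box. Thus $\theta_a$ is elementary, and it extends uniquely to an elementary map on $\operatorname{dcl}(B^a)$. By (d) this domain includes $E_{\{a\}}$, which contains the classes of all members of $\mathcal F$.

An element of $B_J$, where $a\in J$, is moved by $\theta_a$ exactly when $J=A\setminus\{c\}$ for some $c$ and the element is $x_c$. This rule does not depend on $a$. So $\theta_a$ and $\theta_b$ agree on every $B_J$ with $a,b\in J$, and (d) gives (i). Statement (ii) follows from the definition and the identity $\sum_bx_b=1$. □

### (b) Extrapolating a model

For a set function $\nu$ on $X$, let $\nu^{(n)}$ be the average of its images under the $n$ maps $x\mapsto(i,x)$ from $X$ to $[n]\times X$. If $\nu$ is a belief function, then so is $\nu^{(n)}$.

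**4.2 Theorem.** Let $T$ be a tame theory of width $d$. Let $\nu$ be a set function on a frame $X$ with at least two points, and suppose that $T$ admits every $\nu^{(n)}$. Then $T$ admits
$$(1+t)\mu-t\nu$$
for some real $t>0$ and some convex combination $\mu$ of images of $\nu$ under maps $X\to X$ with at most $2^d$ values.

*Proof.* Let the alphabet $A$ be the set of these maps. Choose an o-minimal $\mathcal R$, in a countable language, in which the connectives, the degrees of the schemes and the values of $\nu$ are definable without parameters.

Let $M_n$ be a model with $f$-part $\nu^{(n)}$. For $w\in A^n$, let $M_w$ be its image under the map $(i,x)\mapsto w_i(x)$. This is a model on $X$, and
$$M_w(f,Y)=\sum_{b\in A}x_b(w)\,\nu(b^{-1}Y).\tag{e}$$

For a tuple $\bar Y$ put $J(\bar Y)=\{a\in A:a^{-1}\bar Y=\bar Y\}$. Exchanging letters of $J(\bar Y)$ in $w$ does not change the preimage of $\bar Y$ in $[n]\times X$. So the function
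$$F_{h,\bar Y}(w)=M_w(h,\bar Y)$$
is $J(\bar Y)$-insensitive whenever $J(\bar Y)\ne\emptyset$.

Apply Lemma 4.1 to the finitely many functions $F_{h,\bar Y}$ and $x_b$. Define a valuation with values in the unit interval of $K^*$ by
$$M^*(h,\bar Y)=\theta_a(F_{h,\bar Y})\qquad\text{for }a\in J(\bar Y).$$
By 4.1(i), the choice of $a$ does not matter. If $J(\bar Y)$ is empty, use the value 0.

Consider an instance of a scheme. Its $d$ subsets cut $X$ into at most $2^d$ cells. Let $a\in A$ send each cell to one chosen point of that cell. Then $a\in J(\bar Y)$ for every tuple $\bar Y$ occurring in the instance. The instance holds in every $M_w$, and hence in $K$. All its atoms are transported by the same elementary map $\theta_a$, so it holds in $M^*$.

For a single set $Y$, the set $J(Y)$ is nonempty because $d\ge1$. Taking $a\in J(Y)$, we obtain from (e) and 4.1(ii)
$$M^*(f,Y)=(1+t)\sum_bx_b\,\nu(b^{-1}Y)-t\,\nu(Y).$$
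The existence of a model on $X$, convex weights $x_b$ and a number $t>0$ satisfying these equations is a single first-order sentence. It holds in $K^*$, and therefore in $\mathcal R$. □

**4.3 Corollary.** A tame theory of width $d$ that admits every belief function admits a set function on a frame $X$ with $2^d+1$ points whose mass at $X$ is negative.

*Proof.* Take $\nu$ vacuous in Theorem 4.2. All focal sets of $\mu$ have at most $2^d$ points, so the mass of $X$ in $(1+t)\mu-t\nu$ is $-t$. □

The theory $SH_d$ of 2.3 shows that no smaller frame would do. The same argument determines how much of the class of belief functions can be kept if mixtures are allowed.

**4.4 Corollary.** Let $\mathcal C$ be a class of belief functions closed under images and convex combinations. There is a tame theory admitting all members of $\mathcal C$, and only belief functions, if and only if the focal sets occurring in $\mathcal C$ have bounded size.

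*Proof.* Let such a theory have width $d$, and suppose that $\nu\in\mathcal C$ has a focal set $S$ with $|S|>2^d$. All the $\nu^{(n)}$ belong to $\mathcal C$. Theorem 4.2 then gives an admitted function with mass $-t\,m_\nu(S)<0$ at $S$, a contradiction.

Conversely, let $r$ bound the sizes. Take $2^d\ge r+2$, and let the theory say that every image on $[2^d]$ is a belief function whose focal sets have at most $r$ points. It admits all members of $\mathcal C$. Let $\nu$ be any function that it admits.

If $|S|\le r$, the image that keeps the points of $S$ apart and merges the rest shows that $m_\nu(S)\ge0$. If $|S|>r$, split $S$ into $r+1$ nonempty cells and merge its complement. In this image, the masses of the subsets of $S$ that meet all $r+1$ cells must sum to 0. Induction on $|S|$ gives $m_\nu(S)=0$. So $\nu$ is a belief function. □

Both examples in HGE escape the obstruction. Probabilities are closed under mixtures but have only singleton focal sets. Necessity measures have arbitrarily large focal sets but are not closed under mixtures.

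Finally we return to graded proofs. An *$FP$-formula* is an $RPL$ formula in the atoms $f_\varphi$. Call $T$ *sound for belief functions* if, for every $FP$-formula $\Phi$, the degree $|\Phi|_T$ is at most the value of $\Phi$ under each belief function.

**4.5 Corollary. (Incompleteness)** Let $T$ be a schematic theory of width $d$ over $RPL$ or $RPL^+$ that is sound for belief functions. Then there is an $FP$-formula $\Psi$, whose indices use only $d+1$ propositional variables, such that $\Psi$ has value 1 under every belief function and $|\Psi|_T=0$.

*Proof.* Let $\nu$ be a rational belief function on a frame. With the notation of 2.2, the formula
$$\neg\bigwedge_Y\big(f_{\chi_Y}\leftrightarrow\overline{\nu(Y)}\big)$$
measures the distance from $\nu$. By soundness its provability degree is 0. By Pavelka completeness and compactness of the set of models, it has value 0 in some model of $T$. So $T$ admits every rational belief function, and by compactness every belief function.

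Corollary 4.3 gives a model on a frame $X$, with $|X|=2^d+1\le2^{d+1}$, in which $X$ has mass $-t<0$. Take an integer $L\ge1/t$, and let $\Psi$ have the truth function
$$\max\Big(0,\ \min\Big(1,\ 1+L\sum_{Y\subseteq X}(-1)^{|X\setminus Y|}f_{\chi_Y}\Big)\Big).$$
The sum is the mass of $X$. Hence $\Psi$ has value 1 under every belief function and value 0 in this model of $T$. □

## 5 Conclusions and open problems

Auxiliary fuzzy propositions separate two uncertainty models whose usual axiomatizations look alike. One binary auxiliary gives a finite theory of lower probabilities. For belief functions, no finite set of schemes over Boolean events suffices when the connectives are continuous or o-minimal, whatever auxiliaries are added. In this sense the enlargement of the events proposed in HGE cannot be avoided. The following questions remain open.

- Does the distance bound of Corollary 3.4 hold for tame theories with discontinuous connectives? Section 4 gives a negative mass, but no lower bound on its size.
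- Do unary auxiliaries suffice for lower probabilities over $RPL$?
- Among continuous theories of width $d$ that admit all belief functions, the highest enforceable order of monotonicity lies between $2^d-2$ and $2^d$. What is its exact value?

## References

T. Austin (2011). Deducing the density Hales–Jewett theorem from an infinitary removal lemma. *J. Theoret. Probab.* 24. arXiv:0903.1633.

A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan and T. Roughgarden (2012). Sketching valuation functions. *Proc. SODA*.

M. Bílková, S. Frittella, D. Kozhemiachenko, O. Majer and S. Nazari (2022). Reasoning with belief functions over Belnap–Dunn logic. arXiv:2203.01060.

M. Charikar, K. Makarychev and Y. Makarychev (2009). Integrality gaps for Sherali–Adams relaxations. *Proc. STOC*.

A. Chateauneuf and J.-Y. Jaffray (1989). Some characterizations of lower probabilities and other monotone capacities through the use of Möbius inversion. *Math. Social Sci.* 17.

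L. van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

D. Dubois, L. Godo and H. Prade (2023). An elementary belief function logic. arXiv:2303.13168.

P. Erdős and A. Hajnal (1966). On chromatic number of graphs and set-systems. *Acta Math. Acad. Sci. Hungar.* 17.

F. Esteva, L. Godo and F. Montagna (2001). The ŁΠ and ŁΠ½ logics: two complete fuzzy systems joining Łukasiewicz and product logics. *Arch. Math. Logic* 40.

L. Godo, P. Hájek and F. Esteva (2003). A fuzzy modal logic for belief functions. *Fund. Inform.* 57.

R. Graham and B. Rothschild (1971). Ramsey's theorem for $n$-parameter sets. *Trans. Amer. Math. Soc.* 159.

P. Hájek, L. Godo and F. Esteva (1995). Fuzzy logic and probability. *Proc. UAI*. arXiv:1302.4953.

A. Hales and R. Jewett (1963). Regularity and positional games. *Trans. Amer. Math. Soc.* 106.

J. Halpern (2003). *Reasoning about Uncertainty*. MIT Press.

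J. Halpern and R. Pucella (2002). A logic for reasoning about upper probabilities. *J. Artificial Intelligence Res.* 17.

[HDR, 2026] *The homogeneous dual Ramsey theorem via Hales–Jewett with prescribed variable density*. Preprint, arXiv:2612.30251.

A. Kechris, M. Sokić and S. Todorčević (2013). Ramsey properties of finite measure algebras and topological dynamics of the group of measure preserving automorphisms: some remarks and an open problem. Preprint; published in *Contemp. Math.* 690.

G. Kun, R. O'Donnell, S. Tamaki, Y. Yoshida and Y. Zhou (2012). Linear programming, width-1 CSPs, and robust satisfaction. *Proc. ITCS*.

E. Marchioni (2008). Representing upper probability measures over rational Łukasiewicz logic. *Mathware Soft Comput.* 15.

R. McNaughton (1951). A theorem about infinite-valued sentential logic. *J. Symbolic Logic* 16.

A. Pillay and C. Steinhorn (1986). Definable sets in ordered structures I. *Trans. Amer. Math. Soc.* 295.

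D. H. J. Polymath (2012). A new proof of the density Hales–Jewett theorem. *Ann. of Math.* 175.

G. Shafer (1976). *A Mathematical Theory of Evidence*. Princeton University Press.

L. Shapley (1971). Cores of convex games. *Internat. J. Game Theory* 1.

[UE, 2026] *A negative answer to the unique ergodicity problem*. Preprint, arXiv:2612.37133.
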